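# Cone boundedness and continuity of maximal quasimonotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianchi, Hadjisavvas and Pini showed that a maximal quasimonotone operator on $\mathbb R^n$ is cone upper semicontinuous in the interior of its effective domain. We prove that this statement fails in every infinite dimensional Banach space, but that in separable spaces it remains true outside a closed convex set with empty interior. The positive result comes from an analogue of Rockafellar's local boundedness theorem, valid for quasimonotone operators on separable spaces and for pseudomonotone operators on arbitrary Banach spaces: in the interior of the effective domain, and outside such a convex set, the values lie locally in one Bishop–Phelps cone. For quasimonotone operators, this analogue characterizes separability among weakly compactly generated spaces and, if $2^{\aleph_0}<\aleph_\omega$, among all Banach spaces.

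**Mathematics Subject Classification (2020):** 47H05, 47H04, 46B26, 49J53.

**Keywords:** Maximal quasimonotone operator, local boundedness, cone upper semicontinuity, nonsupport point, nonseparable Banach space.

## 1. Introduction

Much of the regularity theory of monotone operators starts from Rockafellar's theorem that they are locally bounded in the interior of their domain [17]. It implies that a maximal monotone operator is norm-to-weak\* upper semicontinuous there, in any Banach space, and it underlies Kenderov's theorem on generic single-valuedness (see [15]).

Parts of this theory have been carried over to generalized monotone operators. Hadjisavvas [9] obtained, under additional assumptions, upper semicontinuous and generically single-valued representatives of pseudomonotone operators. Aussel and Eberhard [1] introduced a notion of maximal quasimonotonicity. They also gave sufficient conditions for generic single-directionality in Asplund spaces, for operators with a cusco-type continuity property. Bueno and Cotrina [4] studied maximality through the quasimonotone polar. The notion of maximality used below is due to Bianchi, Hadjisavvas and Pini, who proved that in finite dimensions it forces cone upper semicontinuity in the interior of the effective domain [3, Prop. 3.6].

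In infinite dimensions, upper semicontinuous bases have been constructed for the adjusted normal cone operator of a solid, lower semicontinuous quasiconvex function, away from its minimizers. This was done locally by Aussel and Hadjisavvas [2] and globally by Castellani and Giuli [5]. The necessary bound comes there from a ball contained in a sublevel set. A general quasimonotone operator has no such sets at its disposal: by a theorem of De Pascale and Pegon [6], on a separable space it has a quasiconvex potential exactly when it is cyclically quasimonotone.

Here we ask whether quasimonotonicity alone produces a local bound, and what remains of [3, Prop. 3.6] in a Banach space. Since quasimonotonicity is insensitive to positive rescaling, the appropriate bound is that the values near a point lie in one Bishop–Phelps cone. We show that, in the interior of the effective domain, the points where this bound fails are always the trace of a *closed convex set*. If the space is separable, or the operator is pseudomonotone, this set can be taken to have empty interior. Outside it, a maximal quasimonotone operator is generated by a minimal cusco, and so is cone upper semicontinuous.

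The exceptional set cannot be removed: the conclusion of [3, Prop. 3.6] characterizes finite dimensional spaces. Nor can separability be dropped. On a nonseparable space the bound can fail at every point, provided that the space has a fundamental biorthogonal system, or that its density has uncountable cofinality or is at least $2^{\aleph_0}$. If $2^{\aleph_0}<\aleph_\omega$, these cases cover all nonseparable spaces.

Section 2 fixes the terminology, and Section 3 contains the local boundedness theorem. Section 4 derives the continuity properties of maximal operators and the characterization of finite dimension. Section 5 deals with nonseparable spaces.

## 2. Preliminaries

Throughout, $X\neq\{0\}$ is a real Banach space with dual $X^*$. We write $B(x,r)$ for an open ball in $X$, $B^*$ for the closed unit ball of $X^*$ with the $w^*$ topology, $A^\perp$ for the annihilator of $A\subseteq X$, and $\mathbb R_+=[0,+\infty)$. The *effective domain* $\operatorname{edom}(T)$ of an operator $T:X\rightrightarrows X^*$ is the set of $x$ for which $T(x)$ contains a nonzero element. Inclusions between operators refer to their graphs.

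Two pairs $(x,x^*)$ and $(y,y^*)$ are *quasimonotonically related* if
$$\min\{\langle x^*,y-x\rangle,\langle y^*,x-y\rangle\}\le0 .$$
The *quasimonotone polar* $T^\nu$ has as its graph the pairs that are related to every pair in $\operatorname{Gr}(T)$. Its values are $w^*$-closed convex cones [4]. Following [3], we call $T$

(i) *quasimonotone* if $T\subseteq T^\nu$;

(ii) *maximal quasimonotone* if it is quasimonotone, $\operatorname{int}\operatorname{edom}(T)\ne\emptyset$, and $T^\nu(x)=\mathbb R_+T(x)$ for all $x\in\operatorname{int}\operatorname{edom}(T)$;

(iii) *cone upper semicontinuous (cone usc)* at $x\in\operatorname{edom}(T)$ if, whenever $K$ is a $w^*$-open set invariant under positive scalars and $T(x)\subseteq K\cup\{0\}$, we have $T(y)\subseteq K\cup\{0\}$ for all $y$ near $x$;

(iv) *upper sign continuous* at $x$ if the following holds for every $v\in X$: if for all small $t>0$ some $y^*\in T(x+tv)\setminus\{0\}$ satisfies $\langle y^*,v\rangle\ge0$, then some $x^*\in T(x)\setminus\{0\}$ satisfies $\langle x^*,v\rangle\ge0$.

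The operator $T$ is *pseudomonotone* if $\langle x^*,y-x\rangle>0$ implies $\langle y^*,y-x\rangle>0$ for all $(x,x^*),(y,y^*)\in\operatorname{Gr}(T)$. Pseudomonotone operators are quasimonotone.

We shall use the following known facts.

**Proposition 2.1.** *Let $T:X\rightrightarrows X^*$.*

*i) If $x_\alpha\to x$ in norm and a bounded net $x_\alpha^*\in T^\nu(x_\alpha)$ converges weak\* to $x^*$, then $x^*\in T^\nu(x)$.*

*ii) If $T$ is cone usc at $x\in\operatorname{edom}(T)$, then it is upper sign continuous at $x$.*

*iii) If $T$ is quasimonotone, there is an operator $S$ with $T\subseteq S=S^\nu\subseteq T^\nu$.*

The first two statements are contained in [3, Props. 2.1 and 2.2]. For the third, Zorn's lemma gives a quasimonotone extension $S$ that is maximal under inclusion, and this means $S=S^\nu$. Such an operator is maximal in the sense of (ii) as soon as its effective domain has interior points. Our counterexamples to continuity will be maximal in this stronger sense.

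A *cusco* on an open set is a norm-to-weak\* upper semicontinuous map with nonempty, convex, $w^*$-compact values. It is *minimal* if it contains no other cusco on that set. A point $x$ of a convex set $C$ is a *nonsupport point* if no nonzero functional attains its supremum over $C$ at $x$. By the Hahn–Banach theorem, this is equivalent to the density of $\mathbb R_+(C-x)$ in $X$.

## 3. A local boundedness theorem for quasimonotone operators

For $d\in X$, consider the Bishop–Phelps cone
$$P(d)=\{x^*\in X^*:\|x^*\|\le\langle x^*,d\rangle\}.$$
It contains no line, and each of its nonzero elements has a positive multiple in the bounded set $\{x^*\in P(d):\langle x^*,d\rangle=1\}$.

**Definition 3.1.** An operator $T$ is *cone bounded* at $x$ if $T(U)\subseteq P(d)$ for some neighborhood $U$ of $x$ and some $d\in X$. The closed set of points at which $T$ is not cone bounded is denoted by $\operatorname{sing}(T)$.

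The following sets will take the place of sublevel sets. Given $T$, $x\in X$ and $\delta>0$, put
$$V_\delta(x)=\{y\in X:\langle y^*,x-y\rangle>\delta\|y^*\|\text{ for some }y^*\in T(y)\},$$
$$K_\delta(x)=\overline{\operatorname{conv}}\,\big(V_\delta(x)\cup\{x\}\big).$$
The next lemma adapts an estimate used for normal cones in [2] and in [3, Th. 4.9].

**Lemma 3.2.** *Let $T$ be any operator. If $\operatorname{int}K_\delta(x)\neq\emptyset$ for some $\delta>0$, then $T^\nu$ is cone bounded at $x$.*

*Proof.* Let $B(y_0,r)\subseteq K_\delta(x)$, $\|z-x\|<\min\{\delta,r/2\}$ and $z^*\in T^\nu(z)$. If $y\in V_\delta(x)$, then $\langle y^*,z-y\rangle>0$ for some $y^*\in T(y)$. Hence $\langle z^*,y-z\rangle\le0$, and so
$$\langle z^*,y-x\rangle\le\tfrac r2\|z^*\|.$$
This inequality also holds for $y=x$, and therefore on all of $K_\delta(x)$. Taking the supremum over $B(y_0,r)$ gives $\frac r2\|z^*\|\le\langle z^*,x-y_0\rangle$. Thus $z^*\in P\big(\frac2r(x-y_0)\big)$. □

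For $d\in X$, let $A_d$ be the set of $y$ such that $T(y)\cap P(d)$ contains a nonzero element.

**Lemma 3.3.** *Let $T$ be any operator, and let $U\subseteq\overline{A_d}$ be an open neighborhood of $x$. Then $T^\nu$ is cone bounded at $x$, and $U$ meets $V_\delta(x)$ for some $\delta>0$.*

*Proof.* Choose $t>0$ with $W=B(x-td,t/2)\subseteq U$. If $y\in W$ and $0\ne y^*\in T(y)\cap P(d)$, then
$$\langle y^*,x-y\rangle=t\langle y^*,d\rangle+\langle y^*,x-td-y\rangle>\tfrac t2\|y^*\|.$$
So $V_{t/2}(x)$ contains $A_d\cap W$, which is dense in $W$. Lemma 3.2 completes the proof. □

We can now describe the singular set. The key point is that cone boundedness at $y$ propagates to the whole open half-space determined by any nonzero element of $T^\nu(y)$.

**Theorem 3.4.** *Let $T$ be a quasimonotone operator on a Banach space $X$, and let $\Omega\subseteq\overline{\operatorname{edom}(T)}$ be open. Put $R=\Omega\setminus\operatorname{sing}(T)$, and define the closed convex set*
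$$Z=\{x\in X:\langle y^*,x-y\rangle\le0\ \text{ for all }y\in R,\ y^*\in T^\nu(y)\}.$$
*Then:*

*i) $\Omega\cap\operatorname{sing}(T)=\Omega\cap\operatorname{sing}(T^\nu)=\Omega\cap Z$;*

*ii) every $(y,y^*)\in\operatorname{Gr}(T^\nu)$ with $y\in R$ is quasimonotonically related to every pair in $\operatorname{Gr}(T^\nu)$.*

*Proof.* Let $y\in R$, $y^*\in T^\nu(y)$ and $x\in X$ satisfy $\langle y^*,x-y\rangle>0$. Take $d\in X$ and an open set $U$ with $y\in U\subseteq\Omega$ and $T(U)\subseteq P(d)$. Choose $\varepsilon>0$ so small that $y^*$ is positive on
$$W=B(x-y-\varepsilon d,\varepsilon/2).$$
For all sufficiently small $t\in(0,1)$ we have $y+tW\subseteq U$.

For such a $t$, let $w=y+tv$ with $v\in W$, and let $w^*\in T(w)\setminus\{0\}$. Since $\langle y^*,w-y\rangle>0$ and $y^*\in T^\nu(y)$, we have $\langle w^*,v\rangle\ge0$. Moreover $w^*\in P(d)$, and
$$x-w=(1-t)v+\varepsilon d+(x-y-\varepsilon d-v).$$
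It follows that $\langle w^*,x-w\rangle>\frac\varepsilon2\|w^*\|$. As $\operatorname{edom}(T)$ is dense in $U$, we obtain
$$y+tW\subseteq\overline{V_{\varepsilon/2}(x)}.\tag{3.1}$$

Every $x^*\in T^\nu(x)$ satisfies $\langle x^*,w-x\rangle\le0$ for $w\in V_{\varepsilon/2}(x)$. Using (3.1) and letting $t\to0$, we get $\langle x^*,y-x\rangle\le0$. This proves ii).

By (3.1) and Lemma 3.2, $T^\nu$ is cone bounded at $x$. Since $x$ can be any point outside $Z$, and $T\subseteq T^\nu$, we have
$$\operatorname{sing}(T)\subseteq\operatorname{sing}(T^\nu)\subseteq Z.$$

It remains to show that $R\cap Z=\emptyset$. Given $x\in R$, take $d$ and an open set $U$ with $x\in U\subseteq R$ and $T(U)\subseteq P(d)$. Then $U\subseteq\overline{A_d}$. Lemma 3.3 provides $y\in U$ and $y^*\in T(y)\subseteq T^\nu(y)$ with $\langle y^*,x-y\rangle>0$. Hence $x\notin Z$. □

Theorem 3.4 does not exclude $R=\emptyset$. The following result does, and it is the announced analogue of Rockafellar's theorem.

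**Theorem 3.5.** *Let $T$ be quasimonotone and $\Omega=\operatorname{int}\operatorname{edom}(T)$. Assume that $X$ is separable or that $T$ is pseudomonotone. Then there is a closed convex set $Z_0$ with empty interior, possibly empty, such that*
$$\Omega\cap\operatorname{sing}(T)=\Omega\cap\operatorname{sing}(T^\nu)=\Omega\cap Z_0 .$$

*Proof.* We first show that $\Omega\cap\operatorname{sing}(T)$ contains no open ball. Suppose that it contains a ball $W$. By Lemma 3.3,
$$A_d\cap W\text{ is nowhere dense for every }d\in X.\tag{3.2}$$

Assume that $X$ has a dense sequence $\{d_k\}$. For $x^*\neq0$, the set $\{d:\langle x^*,d\rangle>\|x^*\|\}$ is nonempty and open, so $x^*\in P(d_k)$ for some $k$. Thus the sets $A_{d_k}$ cover $W$, which by Baire's theorem contradicts (3.2).

Assume instead that $T$ is pseudomonotone. Fix $x\in W$ and $x^*\in T(x)\setminus\{0\}$. The nonempty open set $W^+=\{y\in W:\langle x^*,y-x\rangle>0\}$ is the union of the sets
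$$E_n=\{y\in W^+:\langle y^*,y-x\rangle>\tfrac2n\|y^*\|\text{ for some }y^*\in T(y)\}.$$
By Baire's theorem, some $E_n$ is dense in a ball $B(y_0,r)\subseteq W^+$ with $r\le1/n$. For $y\in E_n\cap B(y_0,r)$, the corresponding $y^*$ satisfies $\langle y^*,y_0-x\rangle>\frac1n\|y^*\|$. So $y\in A_d$ with $d=n(y_0-x)$, again contradicting (3.2).

Now let $Z$ be as in Theorem 3.4. If $Z\cap\Omega=\emptyset$, take $Z_0=\emptyset$. Otherwise take $Z_0=Z$. In this case a nonempty $\operatorname{int}Z$ would be dense in $Z$ and would therefore meet $\Omega$, which we have just excluded. □

**Remark 3.6.** The hypotheses on the effective domain matter. On $\mathbb R^2$, let $T$ take the value $\{0\}\times\mathbb R$ at the points $(\pm1,0)$ and the value $\{0\}$ elsewhere. It is quasimonotone, and its singular set consists of two points.

Density of the effective domain suffices for Theorem 3.4, but not for Theorem 3.5. On the finitely supported vectors of $\ell^2$, let $T(x)$ be the span of the unit vectors whose indices exceed those in the support of $x$. This operator is quasimonotone and each of its values contains a line, so $\operatorname{sing}(T)=\ell^2$.

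## 4. Continuity properties of maximal quasimonotone operators

Away from the singular set, the polar has the continuity properties of a maximal monotone operator. As in [5], a partition of unity turns the local bases into a global one.

**Theorem 4.1.** *Let $T$, $\Omega$ and $R$ be as in Theorem 3.4. There is a minimal cusco $G:R\rightrightarrows B^*\setminus\{0\}$ such that $T^\nu=\mathbb R_+G$ on $R$. In particular, $T^\nu$ is cone usc at every point of $R$.*

*Proof.* By Theorem 3.4 i), $R$ is covered by open sets $U_i\subseteq R$ with $T^\nu(U_i)\subseteq P(d_i)$. Let $\{\varphi_i\}$ be a locally finite continuous partition of unity subordinate to this cover, and put $d(x)=\sum_i\varphi_i(x)d_i$. Then $d$ is continuous and $T^\nu(x)\subseteq P(d(x))$ on $R$. Define
$$G(x)=\{x^*\in T^\nu(x):\langle x^*,d(x)\rangle=1\}\subseteq B^*\setminus\{0\}.$$

The values of $G$ are convex, and its graph is closed in $R\times B^*$ by Proposition 2.1 i). Since $B^*$ is compact, $G$ is upper semicontinuous, has compact values, and has a domain that is closed in $R$. This domain contains the dense subset $R\cap\operatorname{edom}(T)$, so it equals $R$. Hence $G$ is a cusco and $T^\nu=\mathbb R_+G$ on $R$. If $K$ is a $w^*$-open cone with $T^\nu(x)\subseteq K\cup\{0\}$, then $G(x)\subseteq K$, and so $G(y)\subseteq K$ for $y$ near $x$. This gives cone upper semicontinuity.

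For minimality we prove the following property.

$(*)$ *If $U\subseteq R$ is open and $G(U)$ meets a set $H=\{x^*:\langle x^*,v\rangle>a\}$, then $G(U')\subseteq H$ for some nonempty open $U'\subseteq U$.*

Take $x\in U$, $x^*\in G(x)$ and $b\in\mathbb R$ with $\langle x^*,v\rangle>b>a$. The vector $u=v-b\,d(x)$ satisfies $\langle x^*,u\rangle>0$. Fix $0<\eta<\min\{\langle x^*,u\rangle,(b-a)/2\}$. Choose $t>0$ so small that $U'=x+tB(u,\eta)$ lies in $U$ and $|b|\,\|d(x)-d(y)\|<(b-a)/2$ for $y\in U'$.

Let $y=x+tu'\in U'$ and $y^*\in G(y)$. Since $\langle x^*,u'\rangle>0$, Theorem 3.4 ii) gives $\langle y^*,u'\rangle\ge0$. Therefore
$$\langle y^*,v\rangle=\langle y^*,u'\rangle+\langle y^*,u-u'\rangle+b+b\langle y^*,d(x)-d(y)\rangle>a,$$
which proves $(*)$.

Finally, suppose that $F\subseteq G$ is a cusco on $R$ and $x^*\in G(x)\setminus F(x)$. Choose $v$ and $a$ with $\langle x^*,v\rangle>a>\max_{z^*\in F(x)}\langle z^*,v\rangle$. Then $F(U)$ misses $H$ for some open neighborhood $U$ of $x$, in contradiction with $(*)$. □

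**Theorem 4.2.** *Under the assumptions of Theorem 3.5, every maximal quasimonotone operator $S\supseteq T$ satisfies $\mathbb R_+S=T^\nu$ on $\Omega\setminus Z_0$ and is cone usc there.*

*In particular, a maximal quasimonotone operator on a separable Banach space is cone usc at all interior points of its effective domain outside a closed convex set with empty interior.*

*Proof.* Since $S$ is quasimonotone and contains $T$, we have $S\subseteq T^\nu$ and $\Omega\subseteq\operatorname{int}\operatorname{edom}(S)$. For $x\in R=\Omega\setminus Z_0$, Theorem 3.4 ii) then gives
$$T^\nu(x)\subseteq S^\nu(x)=\mathbb R_+S(x)\subseteq T^\nu(x).$$
As $R$ is open, Theorem 4.1 shows that $S$ is cone usc on $R$. For the last statement take $S=T$. □

Kenderov's argument (see [15]) now gives generic single-directionality, with no continuity or maximality assumption on the operator.

**Corollary 4.3.** *Under the assumptions of Theorem 3.5, suppose that $X$ is separable or Asplund. Then $T^\nu(x)=\mathbb R_+T(x)$ is a half-line for all $x$ in a dense $G_\delta$ subset of $\Omega$. If $X$ is Asplund, this subset can be chosen so that, at each of its points $x$, the sequence $x_n^*/\|x_n^*\|$ converges in norm to the unit vector of $T^\nu(x)$ whenever $x_n\to x$ and $x_n^*\in T(x_n)\setminus\{0\}$.*

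*Proof.* If $X$ is Asplund, let $p$ be the dual norm. Otherwise let $p$ range over the seminorms $|\langle\cdot,d_k\rangle|$, where $\{d_k\}$ is dense in $X$. In both cases, every nonempty bounded subset of $X^*$ has $w^*$-slices of arbitrarily small $p$-diameter; for the dual norm this is [15, Th. 2.32].

By $(*)$, the union of the open sets $U'\subseteq R$ for which $G(U')$ has $p$-diameter less than $1/n$ is dense in $R$, hence in $\Omega$. On the intersection of these countably many dense open sets, $G$ is single-valued. In the Asplund case it is also norm upper semicontinuous there. Since $0\notin G(x)$, both assertions follow. □

We next show that the exceptional set in Theorem 4.2 is unavoidable. The tool is a partial converse to Theorem 4.1, in the spirit of Kato's theorem on hemicontinuous monotone maps [13].

**Proposition 4.4.** *Let $T$ be a quasimonotone operator on a Banach space and $x\in\operatorname{int}\operatorname{edom}(T)$. If $T$ is upper sign continuous at $x$ and $T(x)\subseteq P(d)$ for some $d$, then $T$ is cone bounded at $x$.*

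*Proof.* Let $v\in B(-d,1)$. Then $\langle x^*,v\rangle<0$ for all $x^*\in T(x)\setminus\{0\}$. Since $x+tv\in\operatorname{edom}(T)$ for small $t$, upper sign continuity provides $t>0$ and $y^*\in T(x+tv)$ with $\langle y^*,v\rangle<0$. Thus $x+tv\in V_{1/n}(x)$ for all large $n$. The sets $K_{1/n}(x)-x$ are convex and contain $0$, so
$$B(-d,1)\subseteq\bigcup_{n\ge1}n\big(K_{1/n}(x)-x\big).$$
By Baire's theorem some $K_{1/n}(x)$ has interior points, and Lemma 3.2 applies. □

**Proposition 4.5.** *Let $C$ be a nonempty closed convex set with empty interior in a Banach space $X$. There is an operator $T=T^\nu$ with $\operatorname{edom}(T)=X$ and $\operatorname{sing}(T)=C$ that is not upper sign continuous at any nonsupport point of $C$.*

*Proof.* Fix $e^*\ne0$ and write $\rho(y)=\operatorname{dist}(y,C)$. Put $S(y)=\{e^*\}$ for $y\in C$, and
$$S(y)=\{y^*:\|y^*\|=1,\ \langle y^*,y-c\rangle\ge\rho(y)\text{ for all }c\in C\}\qquad(y\notin C).$$
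These sets are nonempty, as one sees by separating $C$ from $B(y,\rho(y))$.

For $y\notin C$, $y^*\in S(y)$ and $z\in X$ we have
$$\rho(z)\ge\inf_{c\in C}\langle y^*,z-c\rangle\ge\langle y^*,z-y\rangle+\rho(y).$$
Hence $\langle y^*,z-y\rangle\le0$ whenever $\rho(z)\le\rho(y)$. Since $S$ is constant on $C$, it follows that $S$ is quasimonotone.

We check that $\operatorname{sing}(S)=C$. Let $y\notin C$ and fix $c\in C$. For $\|z-y\|<\rho(y)/4$ and $z^*\in S(z)$ we have $\langle z^*,y-c\rangle\ge\rho(y)/2$, so $S$ is cone bounded at $y$. Suppose next that $S(U)\subseteq P(d)$ for a neighborhood $U$ of some $x\in C$. Take $t>0$ with $B(x-td,t)\subseteq U$, and a point $y\notin C$ in this ball. Every $y^*\in S(y)$ then satisfies $\langle y^*,x-y\rangle>0$, contrary to the definition of $S(y)$.

By Proposition 2.1 iii), choose $T$ with $S\subseteq T=T^\nu\subseteq S^\nu$. Theorem 3.4, applied to $S$ with $\Omega=X$, gives $\operatorname{sing}(S^\nu)=C$. Hence $\operatorname{sing}(T)=C$.

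Let $x$ be a nonsupport point of $C$ and $x^*\in T(x)\subseteq S^\nu(x)$. If $c\in C$ and $\langle e^*,c-x\rangle<0$, then $\langle x^*,c-x\rangle\le0$. As $\mathbb R_+(C-x)$ is dense, $x^*$ is nonpositive on the half-space $\{e^*<0\}$. Thus $T(x)\subseteq\mathbb R_+e^*$, and this half-line lies in some $P(d)$. Since $x\in\operatorname{sing}(T)$, Proposition 4.4 shows that $T$ is not upper sign continuous at $x$. □

**Remark 4.6.** If $C$ has one nonsupport point, such points are dense in $C$ [3, Prop. 4.1]. By Theorem 4.1, $C$ is then exactly the closure of the set where this $T$ fails to be cone usc. An example is the Hilbert cube $\{x:|x_n|\le1/n\text{ for all }n\}$ in $\ell^2$.

A set $C$ of this kind is easy to find when $X$ has an infinite dimensional separable quotient. The existence of such a quotient cannot be assumed in general (see [14]), so we use a second construction. Recall that $X$ is a *Grothendieck space* if $w^*$-convergent sequences in $X^*$ converge weakly. Case (b) below is closely related to the characterization of these spaces through cones by Polyrakis and Xanthos [16].

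**Lemma 4.7.** *Every infinite dimensional Banach space $X$ contains a closed convex set with empty interior that has $0$ as a nonsupport point.*

*Proof.* (a) Suppose that there is a bounded linear surjection $Q$ from $X$ onto an infinite dimensional separable Banach space $Y$. Let $\{y_n\}$ be dense in the unit sphere of $Y$, and put $D=\overline{\operatorname{conv}}\{\pm y_n/n:n\ge1\}$. This set is compact, so it has empty interior, and $\mathbb R_+D$ is dense in $Y$. Since $Q$ is open, $C=Q^{-1}(D)$ has the required properties.

(b) Suppose that $X$ is not a Grothendieck space. Then there are a $w^*$-null sequence $\{x_n^*\}$ and $x^{**}\in X^{**}$ with $\langle x^{**},x_n^*\rangle\ge1$ for all $n$. Put $M=\|x^{**}\|$ and
$$C=\{x\in X:\langle x_n^*,x\rangle\le1/n\text{ for all }n\}.$$
An inclusion $B(x,r)\subseteq C$ would give $\langle x_n^*,x\rangle+r/M\le1/n$ for all $n$, which is impossible. So $\operatorname{int}C=\emptyset$.

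The operator $Q:X\to c_0$, $Qx=(\langle x_n^*,x\rangle)_n$, has adjoint $Q^*a=\sum_na_nx_n^*$. Applying $x^{**}$ gives
$$\|a\|_1\le M\|Q^*a\|\qquad(a\in\ell^1,\ a\ge0).\tag{4.1}$$
The set $A=\{a\in\ell^1:a\ge0,\ \sum_na_n/n\le1\}$ is convex and $w^*$-closed. Let $L=Q^*(A)$. By (4.1), for each $r>0$ the set
$$L\cap rB^*=Q^*\big(\{a\in A:\|a\|_1\le Mr\}\big)\cap rB^*$$
is $w^*$-compact. By the Krein–Šmulian theorem, $L$ is $w^*$-closed. It is convex and contains $0$ and every $nx_n^*$. By the bipolar theorem, it therefore contains every functional that is at most $1$ on $C$.

Now let $x^*\le0$ on $C$. Then $kx^*\in L$ for all $k\ge1$, so $x^*=Q^*a^k$ with $a^k\ge0$ and $\sum_na_n^k/n\le1/k$. The sequence $\{a^k\}$ is bounded by (4.1) and tends to $0$ coordinatewise, hence weak\*. Thus $x^*=0$, and $0$ is a nonsupport point of $C$.

(c) It remains to check that an infinite dimensional Grothendieck space falls under (a). If $X$ is reflexive, take a separable infinite dimensional closed subspace $E\subseteq X^*$. Then $E^*$ is a separable quotient of $X$.

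If $X$ is not reflexive, $X^*$ contains a bounded sequence with no weakly convergent subsequence. This sequence has no weakly Cauchy subsequence either, since that would converge weak\*, and hence weakly. By Rosenthal's theorem, $X^*$ has a subspace $E$ isomorphic to $\ell^1$. By the Grothendieck and Schur properties, $E$ contains no normalized $w^*$-null sequence. A theorem of Hagler and Johnson [10, Th. 1(a)] states that if $X^*$ has an infinite dimensional closed subspace with this last property, then $X$ contains a copy of $\ell^1$. Finally, a bounded surjection $\ell^1\to\ell^2$ is $2$-summing by Grothendieck's theorem, and $2$-summing operators extend to any larger Banach space [7, Ths. 1.13 and 4.15]. Hence $\ell^2$ is a quotient of $X$. □

**Theorem 4.8.** *For a Banach space $X$, the following are equivalent:*

*i) $X$ is finite dimensional;*

*ii) every maximal quasimonotone operator $T$ on $X$ is cone usc on $\operatorname{int}\operatorname{edom}(T)$;*

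*iii) every maximal quasimonotone operator $T$ on $X$ is upper sign continuous on $\operatorname{int}\operatorname{edom}(T)$.*

*Proof.* The implication i) ⇒ ii) is [3, Prop. 3.6], and ii) ⇒ iii) is Proposition 2.1 ii). If $X$ is infinite dimensional, Lemma 4.7 and Proposition 4.5 show that iii) fails. □

## 5. The role of separability

By a *covering nest* we mean a family of proper closed subspaces of $X$ that is totally ordered by inclusion and has union $X$. A biorthogonal system $(e_\gamma,e_\gamma^*)_{\gamma\in\Gamma}$ is *fundamental* if the vectors $e_\gamma$ span a dense subspace. Every weakly compactly generated space, and in particular every reflexive space, has such a system [11]. We write $\operatorname{dens}X$ for the least cardinality of a dense subset of $X$, and $\mathfrak c=2^{\aleph_0}$.

Covering nests are related to the coverings by hyperplanes studied by Głodkowski and Koszmider. The arguments for the first two cases below are essentially those of [8, Props. 17 and 21].

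**Lemma 5.1.** *A nonseparable Banach space $X$ has a covering nest in each of the following cases:*

*a) $X$ has a fundamental biorthogonal system;*

*b) $\operatorname{dens}X$ has uncountable cofinality;*

*c) $\operatorname{dens}X\ge\mathfrak c$.*

*Proof.* a) The index set is uncountable, so we may assume that $\omega_1\subseteq\Gamma$. Put
$$X_\alpha=\overline{\operatorname{span}}\{e_\gamma:\gamma\in\Gamma\setminus[\alpha,\omega_1)\},\qquad\alpha<\omega_1.\tag{5.1}$$
These subspaces are proper because $e_\alpha^*\in X_\alpha^\perp$. They cover $X$ because every vector lies in the closed span of countably many $e_\gamma$.

b) Enumerate a dense set in order type $\operatorname{dens}X$, and take the closed spans of its proper initial segments. They have smaller density than $X$, and every countable subset of the dense set lies in one of them.

c) Since $\mathfrak c$ has uncountable cofinality, we may assume that $\operatorname{dens}X>\mathfrak c$. It suffices to find a transfinite sequence of nonzero functionals $x_\alpha^*$ that is eventually zero at each $x\in X$. The subspaces $\bigcap_{\beta\ge\alpha}\ker x_\beta^*$ then form a covering nest.

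If $B^*$ is not countably tight, such a sequence of length $\omega_1$ exists by [8, Lemmas 23 and 24], which rest on [12]. So suppose that $B^*$ is countably tight, that is, every point in the closure of a subset of $B^*$ is in the closure of a countable part of that subset.

For a countable $A\subseteq B^*$, the evaluation map $X\to\mathbb R^A$ takes at most $\mathfrak c$ values. Choose $D_A\subseteq X$ of cardinality at most $\mathfrak c$ on which it takes all of them. Every functional in the $w^*$-closure of $A$ vanishes on the kernel of this map, so it is zero if it also vanishes on $D_A$.

Proceed by recursion on $\alpha<\mathfrak c^+$. Let $D_\alpha$ be the union of the sets $D_A$ over all countable $A\subseteq\{x_\beta^*:\beta<\alpha\}$. Since $|D_\alpha|\le\mathfrak c<\operatorname{dens}X$, we can choose $x_\alpha^*\in D_\alpha^\perp$ of norm one.

Let $x^*$ be a cluster point of the resulting net. By countable tightness, $x^*$ lies in the closure of a countable set $A\subseteq\{x_\beta^*:\beta<\alpha\}$ for some $\alpha<\mathfrak c^+$. All $x_\beta^*$ with $\beta\ge\alpha$ vanish on $D_A$, so $x^*$ does too, and hence $x^*=0$. By compactness, the net is $w^*$-null. As $\mathfrak c^+$ has uncountable cofinality, the net is eventually zero at each $x\in X$. □

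**Theorem 5.2.** *Let $X$ be a Banach space satisfying one of the conditions a), b), c) of Lemma 5.1, or let $X$ be arbitrary and assume $\mathfrak c<\aleph_\omega$. The following are equivalent:*

*i) $X$ is separable;*

*ii) every quasimonotone operator $T$ on $X$ is cone bounded on a dense subset of $\operatorname{int}\operatorname{edom}(T)$;*

*iii) every maximal quasimonotone operator $T$ with $\operatorname{edom}(T)=X$ is cone bounded at some point;*

*iv) for every maximal quasimonotone operator $T$ with $\operatorname{edom}(T)=X$, the cone $\mathbb R_+T(x)$ is a half-line for some $x$.*

*Proof.* Theorem 3.5 gives i) ⇒ ii), the implication ii) ⇒ iii) is clear, and Corollary 4.3 gives i) ⇒ iv).

Let $X$ be nonseparable. If $\mathfrak c<\aleph_\omega$, every uncountable cardinal below $\mathfrak c$ is regular, so b) or c) holds. In all cases, therefore, $X$ has a covering nest. Let $N(x)$ be the intersection of the members of the nest that contain $x$, and put
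$$S(x)=N(x)^\perp.\tag{5.2}$$
The subspaces $N(x)$ are proper and totally ordered by inclusion. If $N(y)\subseteq N(x)$, then $\langle x^*,y-x\rangle=0$ for all $x^*\in S(x)$. Hence $S$ is quasimonotone.

Choose $T$ with $S\subseteq T=T^\nu\subseteq S^\nu$. Every value of $T$ contains a line, so both iii) and iv) fail. □

**Remark 5.3.** The operator (5.2) is the normal cone operator of a chain in the sense of De Pascale and Pegon [6], who show that separability is also needed in their theorem on quasiconvex potentials.

We do not know whether Theorem 5.2 holds for all Banach spaces without a set-theoretic assumption. The spaces left undecided have no fundamental biorthogonal system, and their density is an uncountable cardinal below $\mathfrak c$ of countable cofinality.

In the presence of a fundamental biorthogonal system, the same construction also destroys generic cone upper semicontinuity.

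**Theorem 5.4.** *Let $X$ be a nonseparable Banach space with a fundamental biorthogonal system. There is an operator $T=T^\nu$ with $\operatorname{edom}(T)=X$ whose points of cone upper semicontinuity form a meager set.*

*Proof.* Let $S$ and $T$ be the operators in the proof of Theorem 5.2, built from the nest (5.1). Let $\alpha(x)$ be the least $\alpha$ with $x\in X_\alpha$.

Suppose that $\lambda=\alpha(x)$ is a nonzero limit ordinal. The subspace $Y=\bigcup_{\beta<\lambda}X_\beta$ is dense in $X_\lambda$. For $y\in Y$ we have $x\notin X_{\alpha(y)}$, so some $y^*\in S(y)$ satisfies $\langle y^*,x-y\rangle>0$. Hence every $x^*\in T(x)\subseteq S^\nu(x)$ satisfies $\langle x^*,y\rangle\le\langle x^*,x\rangle$ for all $y\in Y$. Being bounded above on a subspace, $x^*$ vanishes on $Y$. Thus $T(x)\subseteq X_\lambda^\perp$.

The $w^*$-closed subspace $F=\{e_\gamma:\lambda\le\gamma<\omega_1\}^\perp$ meets $X_\lambda^\perp$ only in $0$, because the system is fundamental. So $K=X^*\setminus F$ is a $w^*$-open cone with $T(x)\subseteq K\cup\{0\}$. However, $0\neq e^*_{\alpha(y)}\in T(y)\cap F$ for every $y\in Y$, and $x\in\overline Y$. Hence $T$ is not cone usc at $x$.

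Every remaining point lies in $X_0$ or in one of the closed nowhere dense sets
$$M_{n,\beta}=\{x\in X_{\beta+1}:\operatorname{dist}(x,X_\beta)\ge1/n\},\qquad n\ge1,\ \beta<\omega_1.$$
For fixed $n$, these sets are at mutual distance at least $1/n$, so their union is nowhere dense. Since $X_0$ is nowhere dense as well, the remaining points form a meager set. □

In a suitable Hilbert space, the meager set can be reduced to a single point.

**Example 5.5.** Let $H$ be the Hilbert sum of $\omega_1$ copies of $L^2(0,1)$, identified with its dual. For $\alpha<\omega_1$ and $s\in[0,1]$, let $H_{\alpha,s}$ consist of those $x=(x_\beta)$ for which $x_\beta=0$ when $\beta>\alpha$ and $x_\alpha=0$ almost everywhere on $(s,1)$. These subspaces form a covering nest. Let $T$ be obtained from it as in Theorem 5.2.

For $x\ne0$, the union $Y$ of the members that do not contain $x$ is dense in $N(x)$. To see this, truncate the last nonzero coordinate below the supremum of the essential support of that coordinate of $x$; if $x$ has no last nonzero coordinate, truncate the index set instead.

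The argument in Theorem 5.4 gives $T(x)\subseteq N(x)^\perp$. On the other hand, for $y\in Y$ we have $N(y)\subsetneq N(x)$, so $T(y)\supseteq N(y)^\perp$ contains a nonzero vector of $N(x)$. The weakly open cone $H\setminus N(x)$ therefore shows that $T$ is not cone usc at $x$. Since $T(0)=H$, this maximal quasimonotone operator has effective domain $H$ and is cone usc only at the origin.
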